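# Topology of solution sets for Minty vector variational inequalities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap function and the solution set of a scalar Minty variational inequality are convex. We study what replaces this convexity in the vector case, for continuous operators on compact convex sets and pointed ordering cones with interior points. First, with $n$ variables and $m\le n$ criteria, the weak solution set and the level sets of the gap function have no reduced Čech cohomology in degrees $j\ge n-\lfloor n/m\rfloor$. This is sharp: every nonempty compact subset of $\mathbb R^{n-\lfloor n/m\rfloor}$ is homeomorphic to a solution set. Then, in Banach spaces, we show that the weak Minty solutions, if there are any, lie in one component of the weak Stampacchia solution set, and that this component survives small perturbations. When the numbers of variables and criteria are unrestricted, a pair of nonempty compact polyhedra $A\subset B$ is homeomorphic to such a pair of solution sets if and only if the inclusion is stably null-homotopic. The finite-dimensional compacta that occur as the common weak solution set of the two problems are exactly the acyclic ones. In particular, a weakly pseudomonotone problem has an acyclic, hence connected, weak solution set.

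**MSC:** 49J40; 90C29; 55P25

**Keywords:** Minty vector variational inequality; gap function; connectedness; stability; stable homotopy

## 1 Introduction

The vector variational inequality (VVI) and the Minty vector variational inequality (MVVI) go back to Giannessi [1, 2]. With one criterion, the Minty problem owes much of its usefulness to two facts, valid for every continuous operator on a compact convex set. Its gap function is convex, and its solutions form a convex subset of the solution set of the ordinary (Stampacchia) inequality. With two criteria, the Minty solution set need not even be connected.

Chen et al. [3] introduced set-valued gap functions for (VVI). Meng and Li [4] studied the differential properties of the corresponding gap function $N$ for (MVVI). Xue and Zhang [5] estimated the coderivatives of $N$ by vectors $F(z)^*y^*$, where $F$ is the operator, $z$ is an active point and $y^*$ is a multiplier. These estimates need no monotonicity, but they are local. They do not say what the zero set of $N$ looks like, or how it is placed among the solutions of (VVI).

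The global results known to us rely on monotonicity. Connectedness theorems were obtained by Lee et al. [6] and Cheng [7]. Yen and Yao [8] studied monotone affine problems. Hieu [9] proved for monotone problems that a disconnected weak solution set has only unbounded components. These works use scalarization, under assumptions that make the solution set of each scalarized problem convex. That property is not available under the weak pseudomonotonicity used in existence theory [10].

In this paper, we address both global questions without monotonicity, for continuous operators on compact convex sets. The vectors $F(z)^*y^*$ in [5] come from branches $x\mapsto F(z)(x-z)$ that are affine. Hence a direction in which a positive branch increases gives a whole ray of non-solutions. We obtain our restrictions by choosing such rays continuously.

First, for $n$ variables and $m\le n$ criteria, we prove that the level sets of the gap function have no reduced cohomology from degree $n-\lfloor n/m\rfloor$ on, and that this bound is sharp. Next, in Banach spaces, we prove that a nonempty weak Minty solution set is stably null-homotopic in the weak Stampacchia solution set, in the sense of Theorem 4.1. It therefore lies in a single component, which we show to be stable under perturbation. Acyclicity for weakly pseudomonotone problems follows. Finally, we prove that for polyhedral pairs there is no other restriction, provided that enough variables and criteria are allowed. We do not classify the pairs that occur for a fixed small number of criteria.

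The sets used in Section 3 are closely related to the semiconvex sets of Zelinskii [11]. Theorem 3.2 has analogues in complex analysis: a bound of the same form appears in the vanishing theorem of Diederich and Fornæss [12], and Forstnerič [13] proved that complements of polynomially convex sets are highly connected. Section 4 adapts the continuation method of Leray, Schauder and Browder (see [14, 15]).

Section 2 contains the definitions and the topological results that we quote. Section 3 treats the level sets of the gap function, giving first the restrictions and then the converse. Section 4 does the same for the pair of solution sets.

We write $L(X,Y)$ for the space of bounded linear operators, and $[a,b]$ for the closed segment from $a$ to $b$. The unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ is identified with $\mathbb R^n\cup\{\infty\}$ by stereographic projection. The symbols $\tilde H^j$ and $\tilde H_j$ denote reduced Čech cohomology and reduced singular homology with integer coefficients. The suspension is denoted by $\Sigma$.

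## 2 Basic definitions and preliminaries

Let $X$ and $Y\ne\{0\}$ be real Banach spaces. Let $S\subset Y$ be a closed convex pointed cone with nonempty interior. Unless otherwise stated, $K\subset X$ is nonempty, compact and convex, and $F:K\to L(X,Y)$ is continuous. We consider the problems of finding $x\in K$ such that

$$F(z)(z-x)\notin -S\setminus\{0\},\quad \forall z\in K, \tag{MVVI}$$

$$F(z)(z-x)\notin -\operatorname{int}S,\quad \forall z\in K, \tag{WMVVI}$$

$$F(x)(z-x)\notin -\operatorname{int}S,\quad \forall z\in K. \tag{WVVI}$$

Their solution sets are denoted by $Z$, $M$ and $V$, respectively. The sets $M$ and $V$ are closed, and

$$Z\subset M\subset V.$$

For the second inclusion, suppose that $F(x)(z-x)\in-\operatorname{int}S$. Then $z_t=x+t(z-x)$ satisfies $F(z_t)(z_t-x)\in-\operatorname{int}S$ for small $t>0$.

**Definition 2.1** [4, 5] For $x\in K$, let $G(x)=\{F(z)(x-z)\mid z\in K\}$. The *gap function* of (MVVI) is

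$$N(x)=\operatorname{Max}_S G(x)=\{y\in G(x)\mid G(x)\cap(y+S)=\{y\}\}.$$

For $y\in S$, we define the *level set*

$$L_y=\{x\in K\mid N(x)\cap(y+\operatorname{int}S)=\emptyset\}.$$

Since $0\in G(x)$, we have $Z=\{x\in K\mid 0\in N(x)\}$. The compact set $G(x)$ has the domination property $G(x)\subset N(x)-S$. Therefore

$$L_y=\{x\in K\mid F(z)(x-z)\notin y+\operatorname{int}S,\ \forall z\in K\}. \tag{1}$$

Thus $L_y$ is compact and $L_0=M$. For one criterion, these are the usual sublevel sets of the Minty gap function.

**Definition 2.2** (cf. [10]) $F$ is *weakly pseudomonotone* if, for all $x,z\in K$,

$$F(x)(z-x)\notin-\operatorname{int}S\quad\Longrightarrow\quad F(z)(z-x)\notin-\operatorname{int}S.$$

In this case $M=V$. For $S=\mathbb R^m_+$, the condition holds whenever each component of $F$ is pseudomonotone, although sums of the components need not be.

**Definition 2.3** A nonempty compact metric space $A$ is *acyclic* if $\tilde H^j(A)=0$ for all $j$. A continuous map $f$ between nonempty spaces is *stably null-homotopic* if $\Sigma^r f$ is homotopic to a constant for some $r\ge0$.

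An acyclic space is connected. A stably null-homotopic map between compact spaces induces zero on reduced cohomology. We use the following classical results.

**Proposition 2.1** [16, 17] *Let $\emptyset\ne A\subset B\subsetneq\mathbb S^n$ be compact.*

(i) *(Alexander duality) $\tilde H^j(A)\cong\tilde H_{n-1-j}(\mathbb S^n\setminus A)$ for all $j$.*

(ii) *(Spanier–Whitehead duality) Suppose that $A$ and $B$ are subpolyhedra. Then the inclusion $A\to B$ is stably null-homotopic if and only if the inclusion $\mathbb S^n\setminus B\to\mathbb S^n\setminus A$ is.*

(iii) *Regard $\mathbb S^n$ as the equator of $\mathbb S^{n+1}$. The natural map $\Sigma(\mathbb S^n\setminus A)\to\mathbb S^{n+1}\setminus A$ is a homotopy equivalence, and these maps commute with inclusions.*

**Proposition 2.2** (Leray–Schauder alternative [15]) *Let $U$ be relatively open in $K$, let $a\in U$, and let $h:\overline U\to K$ be continuous. Then $h$ has a fixed point, or $z\in[a,h(z)]$ for some $z$ in the relative boundary $\partial U$.*

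## 3 Level sets of gap functions

In this section, $X=\mathbb R^n$ with $n\geq1$, $Y=\mathbb R^m$, and

$$k=\max\{1,\lfloor n/m\rfloor\}.$$

We first introduce the class of sets that takes the place of the convex sets.

**Definition 3.1** Let $A\subset\mathbb R^n$ be nonempty and compact. An operator $T\in L(\mathbb R^n,\mathbb R^m)$ *separates* a point $p$ from $A$ if

$$T(A-p)\cap S=\emptyset\quad\text{and}\quad Td\in\operatorname{int}S\ \text{ for some } d\in\mathbb R^n. \tag{2}$$

The set $A$ is *$m$-accessible* if every $p\notin A$ can be separated from $A$.

The $1$-accessible sets are the compact convex sets. We record three immediate facts.

(a) Each condition in (2) is open in $(T,p)$.

(b) If a linear functional $\ell$ is negative on $A-p$ and $e\in\operatorname{int}S$, then $T=\ell(\cdot)e$ separates $p$ from $A$.

(c) If $T$ separates $p$ from $A$, then it separates every point of $p+T^{-1}(S)$ from $A$.

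**Lemma 3.1** *Whether a set is $m$-accessible does not depend on the cone $S\subset\mathbb R^m$.*

*Proof* Let $T$ and $d$ satisfy (2), and put $e=Td$. Let $S'$ be another closed convex pointed cone, with $e'\in\operatorname{int}S'$. Choose a linear functional $\phi$ and $c>0$ such that $\phi(e')=1$ and $\phi(y)\ge c\|y\|$ on $S'$. Let $R$ be an isomorphism of $\ker\phi$ onto a complement of $\mathbb Re$. For $\varepsilon>0$, the operator

$$Qy=\phi(y)e+\varepsilon R\big(y-\phi(y)e'\big)$$

is invertible, and $Qe'=e$. For small $\varepsilon$ we have $QS'\subset S$. Hence $Q^{-1}T$ satisfies (2) for $S'$. □

**Theorem 3.1**

(i) *Every nonempty level set $L_y$, $y\in S$, is $m$-accessible.*

(ii) *Every nonempty compact subset of $Z$ is contained in an $m$-accessible subset of $Z$.*

*Proof* (i) Points outside $K$ are separated from $L_y$ by (b). Let $p\in K\setminus L_y$. By (1), there is $z\in K$ such that $T=F(z)$ satisfies

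$$T(p-z)\in y+\operatorname{int}S\subset\operatorname{int}S.$$

If $T(a-p)\in S$, then $T(a-z)\in y+\operatorname{int}S$, so $a\notin L_y$. Thus $T$ separates $p$ from $L_y$.

(ii) Let $C\subset Z$ be nonempty and compact. Let $\widehat C$ be the set of points that cannot be separated from $C$. It contains $C$, is closed by (a),and lies in $K$ by (b). If $T$ separates $p$ from $C$, then $p+T^{-1}(S)$ misses $\widehat C$ by (c). Hence $\widehat C$ is $m$-accessible.

Let $p\in K\setminus Z$. There is $z\in K$ such that $T=F(z)$ and $d=p-z$ satisfy $Td\in S\setminus\{0\}$. If $T(a-p)\in S$, then $T(a-z)\in S\setminus\{0\}$, because $S$ is pointed. In that case $a\notin Z$, so $T(C-p)\cap S=\emptyset$. For $e\in\operatorname{int}S$ and small $\varepsilon>0$, the operator $T+\varepsilon\langle d,\cdot\rangle e$ therefore separates $p$ from $C$. This proves $\widehat C\subset Z$. □

**Theorem 3.2** *Let $A\subset\mathbb R^n$ be $m$-accessible. Then $\mathbb S^n\setminus A$ is $(k-1)$-connected, and*

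$$\tilde H^j(A)=0\quad\text{for all } j\ge n-k.$$

*Proof* By Lemma 3.1, we may take $S=\mathbb R^m_+$. Let $0\le q<k$, and let $f:\mathbb S^q\to\mathbb S^n\setminus A$ be continuous. Since $q<n$, we may assume after a small homotopy that $f$ misses $\infty$.

The sphere $\mathbb S^q$ has covering dimension $q$. By (a), it therefore has a cover by compact sets $E_1,\dots,E_r$, with no point in more than $q+1$ of them, for which some operator $T_i$ separates every point of $f(E_i)$ from $A$. By compactness, this property survives small changes of the $T_i$. We may thus assume that any $n$ or fewer of the $rm$ rows of $T_1,\dots,T_r$ are linearly independent.

For $u\in\mathbb S^q$, put

$$D(u)=\{d\in\mathbb R^n\mid T_id\in\operatorname{int}S\text{ for all } i \text{ with } u\in E_i\}.$$

This set is convex and does not contain $0$. It is also nonempty. Indeed, if $k=1$, only one index occurs. If $k>1$, it is defined by at most $km\le n$ independent strict inequalities.

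Since the $E_i$ are closed, a vector of $D(u)$ belongs to $D(u')$ for all $u'$ near $u$. A partition of unity now gives a continuous selection $d(u)\in D(u)$. By (2),

$$f(u)+s\,d(u)\notin A\quad\text{for all } s\ge0.$$

These points tend to $\infty$ uniformly in $u$ as $s\to\infty$. Hence $f$ is null-homotopic in $\mathbb S^n\setminus A$, which proves the first assertion.

By the Hurewicz theorem, $\tilde H_q(\mathbb S^n\setminus A)=0$ for $q<k$. The second assertion follows from Proposition 2.1(i). □

The next theorem gives the converse statements.

**Theorem 3.3**

(i) *If $A\subset\operatorname{int}K$ is $m$-accessible, there is a $C^\infty$ map $F:K\to L(\mathbb R^n,\mathbb R^m)$ with $Z=M=A$.*

(ii) *Every nonempty compact set $C\subset\mathbb R^{n-k}$ is homeomorphic to an $m$-accessible subset of $\mathbb R^n$.*

*Proof* (i) For each $p\in K\setminus A$, we can choose $T_p$ and $d_p$ satisfying (2) so that $p-sd_p\in\operatorname{int}K$ for small $s>0$. This is clear if $p\in\operatorname{int}K$. If $p\in\partial K$, apply (b) to a supporting functional of $K$ at $p$, and take $d_p=p-a$ with $a\in A$.

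Put $z_p=p-sd_p$, with $s>0$ so small that $z_p\in\operatorname{int}K$ and

$$T_p(A-z_p)\cap S=\emptyset,\qquad \|z_p-p\|<\tfrac12\operatorname{dist}(p,A).$$

The open set $U_p=z_p+T_p^{-1}(\operatorname{int}S)$ contains $p$. Cover each compact shell

$$\{x\in K\mid 2^{-l}\le\operatorname{dist}(x,A)\le2^{1-l}\},\qquad l\in\mathbb Z,$$

by finitely many sets $U_p$ with $p$ in that shell. This gives a sequence $(z_i,T_i,U_i)$ such that the $U_i$ cover $K\setminus A$ and the $z_i$ accumulate only on $A$. Each finite cover survives small translations of its members, so we may assume that the $z_i$ are distinct.

Choose pairwise disjoint balls $B_i\subset K$, centered at $z_i$, such that $T_i(A-z)\cap S=\emptyset$ for $z\in B_i$. Choose smooth functions $\phi_i\ge0$, supported in $B_i$, with $\phi_i(z_i)>0$ and $\|\phi_iT_i\|_{C^i}\le2^{-i}$. Then $F=\sum_i\phi_iT_i$ is smooth.

If $a\in A$ and $z\in K$, then $F(z)(a-z)$ is zero or lies outside $S$. Hence $A\subset Z$. If $x\in K\setminus A$, then $x\in U_i$ for some $i$, so $F(z_i)(x-z_i)\in\operatorname{int}S$. Hence $M\subset A$.

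(ii) Take $S=\mathbb R^m_+$. An $n$-accessible set is $m$-accessible for $m>n$, as one sees by repeating rows. So we may assume $m\le n$. For $m=1$, the set $C$ is a point. Let $m\ge2$, and write $n=km+b$ with $0\le b<m$. Use the coordinates

$$(u_1,t_1,\dots,u_k,t_k,w),\qquad u_j\in\mathbb R^{m-1},\quad t_j\in\mathbb R,\quad w\in\mathbb R^b.$$

The set

$$A=\{(u_1,\|u_1\|^2,\dots,u_k,\|u_k\|^2,w)\mid(u_1,\dots,u_k,w)\in C\}$$

is homeomorphic to $C$. Let $p=(\bar u_1,\bar t_1,\dots,\bar u_k,\bar t_k,\bar w)\notin A$. We claim that there are a linear map $h:\mathbb R^n\to\mathbb R^{m-1}$ and a linear functional $\ell$, not identically zero on $\ker h$, such that

$$a\in A,\ \ h(a-p)=0\quad\Longrightarrow\quad\ell(a-p)<0. \tag{3}$$

Put $\lambda_j=2\langle\bar u_j,u_j\rangle-t_j$. For a point $a\in A$ with coordinates $u_j$, we have

$$\lambda_j(a-p)=\bar t_j-\|\bar u_j\|^2-\|u_j-\bar u_j\|^2.$$

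There are three cases.

- If $\bar t_j<\|\bar u_j\|^2$ for some $j$, take $h=0$ and $\ell=\lambda_j$.
- If $\bar t_j>\|\bar u_j\|^2$ for some $j$, take $h=u_j$ and $\ell=t_j$.
- If $\bar t_j=\|\bar u_j\|^2$ for all $j$, take $h=(w,0)$ and $\ell=\sum_j\lambda_j$. A point $a$ violating (3) would then equal $p$.

This proves the claim. For $R>0$, let $T$ have the rows

$$\ell+Rh_1,\ \dots,\ \ell+Rh_{m-1},\ \ \ell-R(h_1+\dots+h_{m-1}).$$

Their minimum is $\ell-R\mu$, where $\mu=\max\{-h_1,\dots,-h_{m-1},\sum_ih_i\}$. The function $\mu$ is nonnegative and vanishes only on $\ker h$. By (3), $\mu(a-p)$ is bounded away from zero on the compact set $\{a\in A\mid\ell(a-p)\ge0\}$. Thus $T(A-p)\cap S=\emptyset$ for large $R$. Finally, $Td\in\operatorname{int}S$ for every $d\in\ker h$ with $\ell(d)>0$. □

**Corollary 3.1** *Fix $n$, $m$ and $S\subset\mathbb R^m$.*

(i) *For all $K$ and $F$, every nonempty level set satisfies $\tilde H^j(L_y)=0$ for $j\ge n-k$. This includes $M$ when it is nonempty. The same holds for $Z$ when it is nonempty and closed.*

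(ii) *Every nonempty compact subset of $\mathbb R^{n-k}$ is homeomorphic to $Z=M$ for a smooth operator on a ball in $\mathbb R^n$.*

*In particular, $M$ can be homeomorphic to $\mathbb S^j$ if and only if $j<n-k$.*

*Proof* Part (i) follows from Theorems 3.1 and 3.2. Part (ii) follows from Theorem 3.3. □

**Remark 3.1** If $\emptyset\ne L_y\subset L_{y'}$, the exact sequence of the pair gives $H^j(L_{y'},L_y)=0$ for $j>n-k$. In this homological sense, the gap function has no critical levels of index greater than $n-k$. For $m=1$ this bound is $0$, as convexity requires. For $m=2\le n$ it is $\lceil n/2\rceil$.

The following example attains the bound for $n=3$ and $m=2$.

**Example 3.1** Let $S=\mathbb R^2_+$, and let

$$K=\{x\in\mathbb R^4_+\mid x_1+x_2+x_3+x_4=1\},$$

regarded as a tetrahedron in $\mathbb R^3$. Let $\varphi:K\to\mathbb R$ be continuous and equal to $x_1x_3-x_2x_4$ on $\partial K$. With $\varphi^\pm=\max\{\pm\varphi,0\}$, put

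$$F(z)w=\varphi^+(z)(w_1,w_3)+\varphi^-(z)(w_2,w_4).$$

The set $A=\{x\in K\mid x_1x_3=x_2x_4=0\}$ is a cycle of four edges. We claim that

$$Z=M=A,\qquad V=\varphi^{-1}(0).$$

If $\varphi(z)>0$, then $z_1,z_3>0$. Hence $F(z)(z-a)$ has a positive component for each $a\in A$. Also, both components of $F(z)((0,1,0,0)-z)$ are negative, so $z\notin V$. The case $\varphi(z)<0$ is symmetric, and $F(z)=0$ if $\varphi(z)=0$. This gives $A\subset Z$ and the formula for $V$.

If $x_1x_3>0$, the point $z=(\varepsilon,1-2\varepsilon,\varepsilon,0)$ with small $\varepsilon>0$ shows that $x\notin M$. The case $x_2x_4>0$ is symmetric. Hence $M\subset A$.

## 4 Relations between the two solution sets

We return to Banach spaces $X$ and $Y$, and study the inclusion $M\subset V$.

**Lemma 4.1** *The set $V$ is nonempty. There is a continuous map $g:K\to K$ such that $F(z)(z-g(z))\in\operatorname{int}S$ for all $z\in K\setminus V$. Any such map satisfies*

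$$z\notin[a,g(z)]\quad\text{for all } z\in K\setminus V,\ a\in M. \tag{4}$$

*Proof* For $z\in K\setminus V$, the set $\{x\in K\mid F(z)(z-x)\in\operatorname{int}S\}$ is nonempty and convex. Each of its points remains in it when $z$ is changed slightly. A partition of unity gives a continuous selection $g_0:K\setminus V\to K$. It has no fixed point, since $0\notin\operatorname{int}S$. By Schauder's theorem, $V\ne\emptyset$.

Put $g(z)=z$ on $V$, and

$$g(z)=z+\min\{1,\operatorname{dist}(z,V)\}\,(g_0(z)-z)\quad\text{on } K\setminus V.$$

This map is continuous and has the required property.

Suppose that $z=(1-t)a+tg(z)$, with $z\notin V$, $a\in M$ and $t\in[0,1]$. Then $t>0$ because $M\subset V$, and $t<1$ because $g(z)\ne z$. Thus

$$F(z)(a-z)=\frac{t}{1-t}F(z)(z-g(z))\in\operatorname{int}S,$$

which contradicts $a\in M$. □

**Lemma 4.2** *Let $P\subset\mathbb R^n$ be compact and convex, and let $\emptyset\ne A\subset B\subset P$ be compact. Suppose that $g:P\to P$ is continuous and that $z\notin[a,g(z)]$ for all $z\in P\setminus B$ and $a\in A$. Then the inclusion $\mathbb S^n\setminus B\to\mathbb S^n\setminus A$ is null-homotopic.*

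*Proof* Let $\pi$ be the Euclidean projection onto $P$, and put $d(x)=x-g(\pi x)$.

If $x\in P\setminus B$, then $d(x)\ne0$. Moreover, $x+sd(x)\notin A$ for $s\ge0$, because $x+sd(x)=a$ implies $x\in[a,g(x)]$.

If $x\notin P$, put $\nu=x-\pi x$. Then $\langle x-p,\nu\rangle\ge\|\nu\|^2$ for all $p\in P$. In particular $\langle d(x),\nu\rangle>0$, and therefore

$$\operatorname{dist}(x+sd(x),P)\ge\operatorname{dist}(x,P)\quad\text{for all } s\ge0. \tag{5}$$

Define $H(x,t)=x+\frac{t}{1-t}d(x)$ for $x\in\mathbb R^n\setminus B$ and $0\le t<1$. Put $H(x,1)=H(\infty,t)=\infty$. This map avoids $A$. It is continuous at $t=1$ because $d$ does not vanish outside $B$, and at $x=\infty$ by (5). □

**Theorem 4.1** *Suppose that $M\ne\emptyset$.*

(i) *For every continuous map $\psi$ from $V$ to a compact polyhedron, the restriction $\psi|_M$ is stably null-homotopic. The restriction $\tilde H^j(V)\to\tilde H^j(M)$ is zero for every $j$.*

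(ii) *The set $M$ is contained in one connected component $V_0$ of $V$.*

(iii) *For every neighborhood $O$ of $V_0$, there is $\delta>0$ with the following property. If $F':K\to L(X,Y)$ is continuous and $\sup_K\|F'-F\|<\delta$, then (WVVI) for $F'$ has a solution in $O$.*

(iv) *If $X=\mathbb R^n$, the inclusion $\mathbb S^n\setminus V\to\mathbb S^n\setminus M$ is null-homotopic.*

*Proof* Let $g$ be given by Lemma 4.1.

(i) For $\varepsilon>0$, put $V_\varepsilon=\{z\in K\mid\operatorname{dist}(z,V)\le\varepsilon\}$. By (4) and compactness, there is $\eta\in(0,\varepsilon/2)$ such that

$$\operatorname{dist}(z,[a,g(z)])>2\eta\quad\text{for all } z\in K\setminus V_\varepsilon,\ a\in M. \tag{6}$$

Choose a polytope $P\subset K$ and a continuous map $\sigma:K\to P$ with $\|\sigma(z)-z\|\le\eta$ for all $z$ (a Schauder projection). Taking unions of simplices in a fine triangulation of $P$, we obtain compact polyhedra $A,B\subset P$ such that

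$$\sigma(M)\subset A\subset\{z\in P\mid\operatorname{dist}(z,M)\le2\eta\},\qquad V_\varepsilon\cap P\subset B\subset V_{2\varepsilon}.$$

In particular, $A\subset B$.

Let $a'\in A$ and $z\in P\setminus B$. For a suitable $a\in M$, every point of $[a',\sigma(g(z))]$ is within $2\eta$ of $[a,g(z)]$. By (6), $z\notin[a',\sigma(g(z))]$. We may therefore apply Lemma 4.2 to $\sigma\circ g$, in a finite-dimensional subspace containing $P$. By Proposition 2.1(ii), the inclusion $A\to B$ is stably null-homotopic.

The segments $[a,\sigma(a)]$, $a\in M$, lie in $V_{2\varepsilon}$. Hence the inclusion $M\to V_{2\varepsilon}$ is homotopic to the composition

$$M\xrightarrow{\ \sigma\ }A\longrightarrow B\longrightarrow V_{2\varepsilon}.$$

It is thus stably null-homotopic for every $\varepsilon>0$.

A map from $V$ to a compact polyhedron extends to $V_{2\varepsilon}$ for small $\varepsilon$, since polyhedra are absolute neighborhood retracts. Every class in $\tilde H^j(V)$ also extends to some $V_{2\varepsilon}$, by the continuity of Čech cohomology. Both assertions follow.

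(ii) By (i) with $j=0$, every continuous integer-valued function on $V$ is constant on $M$. Such functions separate the components of a compact metric space.

(iii) There is a set $W$, open and closed in $V$, with $V_0\subset W\subset\operatorname{int}O$. Choose a relatively open set $U\subset K$ with $W\subset U$, $\overline U\subset O$ and $\overline U\cap V=W$. Then $\partial U\cap V=\emptyset$.

The vectors $F(z)(z-g(z))$, $z\in\partial U$, form a compact subset of $\operatorname{int}S$. So there is $\delta>0$ such that every $F'$ as in the statement satisfies

$$F'(z)(z-g(z))\in\operatorname{int}S \tag{7}$$

for all $z\in\partial U$.

Suppose that (WVVI) for such an $F'$ has no solution in $\overline U$. Let $g'$ be the map of Lemma 4.1 for $F'$. Choose a continuous function $\phi:\overline U\to[0,1]$ that equals $1$ on $\partial U$ and vanishes on the closed set where (7) fails. Put $h=\phi g+(1-\phi)g'$.

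Then $F'(z)(z-h(z))\in\operatorname{int}S$ on $\overline U$, so $h$ has no fixed point. Fix $a\in M\subset U$. Since $h=g$ on $\partial U$, (4) gives $z\notin[a,h(z)]$ there. This contradicts Proposition 2.2.

(iv) Apply Lemma 4.2 with $P=K$, $A=M$ and $B=V$. □

We now show that the condition in (iv) is also sufficient, after adding two variables and allowing enough criteria.

**Theorem 4.2** *Let $\emptyset\ne A\subset B\subsetneq\mathbb S^n$ be compact, and suppose that the inclusion $\mathbb S^n\setminus B\to\mathbb S^n\setminus A$ is null-homotopic. Let $E\subset\mathbb R^{n+1}$ be a linear subspace containing $A$. Let $K$ be the closed unit ball of $\mathbb R^{n+2}$, let $m\ge\dim E+3$, and let $S=\mathbb R^m_+$. Then there is a $C^\infty$ map $F:K\to L(\mathbb R^{n+2},\mathbb R^m)$ such that*

$$Z=M=A,\qquad V=B.$$

*Proof* Repeating criteria does not change the solution sets, so let $m=\dim E+3$. By Proposition 2.1(iii), the manifold $\partial K\setminus A$ is connected, and the inclusion $\partial K\setminus B\to\partial K\setminus A$ is null-homotopic. By smooth approximation, there is a smooth map

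$$H:(\partial K\setminus B)\times[0,\infty)\to\partial K\setminus A$$

such that $H(u,t)=u$ for $t\le1/3$, and $H(u,t)$ is a fixed point $c$ for $t\ge2/3$.

*Step 1. A target for each point.* Choose a smooth function $\delta:\partial K\to[0,1/2]$ whose zero set is $B$. For $z\in K\setminus B$ with $z\ne0$, write $u=z/\|z\|$. Put

$$h(z)=H\Big(u,\frac{1-\|z\|}{\delta(u)}\Big)\quad\text{if } \delta(u)>0.$$

Put $h(z)=c$ at all other points of $K\setminus B$. Then $h=c$ on the open set

$$\Omega=\{0\}\cup\{z\ne0\mid1-\|z\|>\tfrac23\delta(u)\}.$$

On the rest of $K\setminus B$ we have $\delta(u)>0$. Hence $h:K\setminus B\to\partial K\setminus A$ is smooth. It equals $z/\|z\|$ near $\partial K\setminus B$.

We modify $h$ so that

$$h(\operatorname{int}K)=\partial K\setminus A. \tag{8}$$

Fix $b_0\in B$. The radius $[0,b_0)$ lies in $\Omega$. Choose pairwise disjoint closed balls $D_i\subset\Omega$ that shrink to $b_0$. Cover $\partial K\setminus A$ by countably many closed coordinate discs $\Delta_i\subset\partial K\setminus A$.

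On $D_i$, replace $h$ by a smooth map into $\partial K\setminus A$ that equals $c$ near $\partial D_i$ and whose image contains $\Delta_i$. Such a map exists because $\partial K\setminus A$ is connected. An outer shell of $D_i$ follows a path from $c$ to the center of $\Delta_i$, and the inner ball is mapped onto $\Delta_i$, constantly near its boundary. The $D_i$ are locally finite in $K\setminus B$. So the modified map is smooth, is unchanged near $\partial K\setminus B$, and satisfies (8).

*Step 2. A field of rays.* Define

$$d(z)=\frac{h(z)-z}{\|h(z)-z\|}\quad\text{for } z\in\operatorname{int}K,\qquad d(z)=z\quad\text{for } z\in\partial K\setminus B.$$

This field equals $z/\|z\|$ near $\partial K\setminus B$, so it is smooth on $K\setminus B$. The ray $z+\mathbb R_+d(z)$ meets $\partial K$ only at $h(z)$, and therefore misses $A$. Also, $z-sd(z)\in K$ for small $s>0$.

*Step 3. The criteria.* Write $w=w'+w''$, with $w'\in E$ and $w''\in E^\perp$. For $z\in K\setminus B$, define

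$$T(z)w=\big(w',\ \langle z'',w\rangle,\ \langle d(z)'',w\rangle\big)\in E\times\mathbb R^2\cong\mathbb R^{m-1}.$$

The operator $T(z)$ is injective on $E+\operatorname{span}\{z,d(z)\}$. This subspace contains $d(z)$ and $A-z$. Hence the unit vector $e(z)=T(z)d(z)/\|T(z)d(z)\|$ is well defined, and $T(z)(A-z)$ misses the ray $\mathbb R_+e(z)$.

For $a\in A$, write

$$T(z)(a-z)=\alpha(z,a)e(z)+\beta(z,a),\qquad\beta(z,a)\perp e(z).$$

Then $\beta\ne0$ whenever $\alpha\ge0$. If $z$ ranges over a compact subset of $K\setminus B$, it follows that $\eta\alpha<\|\beta\|$ for all $a\in A$ and all sufficiently small $\eta>0$. A partition of unity gives a smooth function $\eta>0$ on $K\setminus B$ such that

$$\eta(z)\alpha(z,a)<\|\beta(z,a)\|\quad\text{for all } z\in K\setminus B,\ a\in A. \tag{9}$$

Let $v_1,\dots,v_m$ be the vertices of a simplex in $\mathbb R^{m-1}$ that contains the unit ball. Thus $\min_i\langle v_i,\beta\rangle\le-\|\beta\|$ for every $\beta$. For $z\in K\setminus B$, define the components of $F(z)$ by

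$$F_i(z)w=\rho(z)\,\big\langle\eta(z)e(z)+v_i-\langle v_i,e(z)\rangle e(z),\ T(z)w\big\rangle.$$

Put $F=0$ on $B$. Here $\rho=\sum_j\varepsilon_j\phi_j$, where $(\phi_j)$ is a smooth locally finite partition of unity on $K\setminus B$ with compact supports. We choose $\varepsilon_j>0$ so small that the $j$th summand of $F$ has $C^j$ norm at most $2^{-j}$. Then $F$ is smooth on $K$, and $\rho>0$ on $K\setminus B$.

*Step 4. The solution sets.* For $z\in K\setminus B$ and $a\in A$, the definition of $F$ and (9) give

$$F(z)d(z)\in\operatorname{int}S,\qquad \min_iF_i(z)(a-z)\le\rho\,(\eta\alpha-\|\beta\|)<0. \tag{10}$$

Since $F=0$ on $B$, we have $B\subset V$. If $z\notin B$, the feasible point $z-sd(z)$ and (10) show that $z\notin V$. Thus $V=B$.

The second relation in (10), together with $F=0$ on $B$, gives $A\subset Z$. Finally, let $b\in B\setminus A$. By (8), $b=h(z)$ for some $z\in\operatorname{int}K$. Then $b-z$ is a positive multiple of $d(z)$, so $F(z)(b-z)\in\operatorname{int}S$ and $b\notin M$. Since $Z\subset M\subset V=B$, we conclude that $Z=M=A$. □

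Together, the two theorems give the following classification. We say that a pair $A\subset B$ is *realized* by a problem if there is a homeomorphism $B\to V$ that maps $A$ onto $M$.

**Corollary 4.1** *Let $\emptyset\ne A\subset B$ be compact metric spaces.*

(i) *The pair is realized by a problem with finite-dimensional $X$ and $Y$ if and only if $B$ embeds as a proper subset of some $\mathbb S^n$ so that $\mathbb S^n\setminus B\to\mathbb S^n\setminus A$ is null-homotopic.*

(ii) *Let $B$ be a polyhedron and $A$ a subpolyhedron. The pair is realized by some problem if and only if the inclusion $A\to B$ is stably null-homotopic.*

(iii) *Let $A=B$ be finite-dimensional. The pair is realized by some problem if and only if $A$ is acyclic.*

*In (ii) and (iii), the condition is necessary for problems in arbitrary Banach spaces. When it holds, the pair is realized by a smooth operator on a Euclidean ball, with $2\dim A+5$ criteria, the Pareto cone, and $Z=M$.*

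*Proof* (i) This follows from Theorems 4.1(iv) and 4.2.

(ii) For necessity, apply Theorem 4.1(i) to the homeomorphism $V\to B$.

For sufficiency, put $r=2\dim A+1$. Triangulate $B$ so that $A$ is a full subcomplex. Place the vertices of $A$ in general position in $\mathbb R^r$, and place the other vertices at additional coordinate unit vectors. Extending linearly over the simplices embeds $B$ as a polyhedron in some $\mathbb R^n$, with $A\subset\mathbb R^r$. After inverse stereographic projection, $A$ lies in a linear subspace $E$ of dimension $r+1$.

By Proposition 2.1(ii), the inclusion of the complements is stably null-homotopic. By Proposition 2.1(iii), it becomes null-homotopic when $n$ is increased sufficiently. Theorem 4.2 now applies with $m=r+4$.

(iii) If $M=V$, Theorem 4.1(i) says that the identity map of $\tilde H^j(V)$ is zero. So $V$ is acyclic.

Conversely, let $A$ be acyclic. By the Menger–Nöbeling theorem, we may assume that $A\subset\mathbb R^r\subset\mathbb S^r$, where $r=2\dim A+1$. By Proposition 2.1(i), the set $\mathbb S^r\setminus A$ has zero reduced homology. In particular, it is path-connected. By Proposition 2.1(iii), the manifold $\mathbb S^{r+1}\setminus A$ is simply connected and has zero reduced homology. It is therefore contractible, by the Hurewicz and Whitehead theorems. Apply Theorem 4.2 with $n=r+1$ and $E=\mathbb R^{r+1}$. □

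The next corollary gives connectedness results of the type in [6–9] without scalarization.

**Corollary 4.2**

(i) *If $F$ is weakly pseudomonotone, then $V$ is nonempty and acyclic. In particular, it is connected.*

(ii) *Let $K\subset\mathbb R^n$ be closed and convex, but possibly unbounded. If a bounded component of $V$ meets $M$, then it contains $M$. Consequently, for weakly pseudomonotone $F$, either $V$ is connected or all its components are unbounded.*

(iii) *Let $K\subset X$ be weakly compact and convex, let $Y$ be finite-dimensional, and let $F$ be weakly pseudomonotone. Then $V$ is connected in the weak topology.*

*Proof* (i) We have $M=V$, so Lemma 4.1 and Theorem 4.1(i) apply.

For the other parts, write $M(P)$ and $V(P)$ for the solution sets when $K$ is replaced by a convex subset $P$. Note that $M\cap P\subset M(P)$.

(ii) Let $V_0$ be a bounded component of $V$, let $a\in V_0\cap M$, and let $b\in M$. A compact component of a locally compact Hausdorff space has a compact open neighborhood. Let $W\subset V$ be such a neighborhood of $V_0$.

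Choose an open ball $O$ containing $W$ and $b$, and put $P=K\cap\overline O$. By convexity, $V(P)\cap O=V\cap O$. Hence $W$ is open and closed in $V(P)$, and the component of $a$ in $V(P)$ is $V_0$. Since $a,b\in M(P)$, Theorem 4.1(ii) gives $b\in V_0$.

(iii) Let $a,b\in V=M$. For each polytope $P\subset K$ containing $a$ and $b$, the set $V(P)=M(P)$ contains both points and is connected by (i). Let $C_P$ be the weak closure of the union of the sets $V(P')$, over all polytopes $P'$ with $P\subset P'\subset K$.

The $C_P$ form a downward directed family of weakly compact, weakly connected sets. Their intersection $C$ is therefore weakly connected, and it contains $a$ and $b$. For $z\in P$, the set

$$\{x\in K\mid F(z)(z-x)\notin-\operatorname{int}S\}$$

is weakly closed, because $Y$ is finite-dimensional. It therefore contains $C_P$. Every $z\in K$ lies in some such $P$, so $C\subset M=V$. □

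**Remark 4.1** The number $2\dim A+5$ in Corollary 4.1 is not claimed to be the smallest possible. The operators in Corollary 4.1(iii) satisfy $M=V$, but we do not show that they can be chosen weakly pseudomonotone.

We finish with examples showing that stable homotopy cannot be replaced by ordinary homotopy or by the cohomological condition in Theorem 4.1(i).

**Example 4.1**

(i) In Example 3.1, the zero set of $x_1x_3-x_2x_4$ is a disc with boundary $A$. Change this function in a small interior ball so that its zero set acquires a handle. Then $V$ is a torus with an open disc removed, and $M$ is its boundary circle. This circle represents a nontrivial commutator in the free group $\pi_1(V)$. So $M$ need not be contractible in $V$, even with three variables and two criteria.

(ii) Let $B$ be the complex projective plane with an open ball removed, and let $A=\partial B\cong\mathbb S^3$. The inclusion represents the Hopf map $\mathbb S^3\to\mathbb S^2\simeq B$. It induces zero on reduced cohomology, but none of its suspensions is null-homotopic [16]. By Corollary 4.1(ii), no problem realizes this pair.

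(iii) Let $A$ be the Poincaré homology sphere with an open ball removed. It is acyclic, and its fundamental group has order $120$. By Corollary 4.1(iii), there is a smooth problem with $Z=M=V\cong A$. Thus the solution set can fail to be simply connected even when all three problems have the same solutions.
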